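# Ex-ante and Ex-post Fairness for Order-Neutral Submodular Utilities, with Lotteries of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive utilities, the probabilistic serial outcome can be implemented by a lottery over allocations that are envy-free up to one item (EF1) (Aziz, 2020). We extend the fairness and efficiency guarantees of this theorem to monotone order-neutral submodular utilities, with an optional cap on the number of items each agent can use. This class contains additive, multi-demand, matroid rank and separable concave utilities. Every profile in the class admits a lottery over complete balanced allocations that is ex-ante envy-free, ex-ante efficient and ex-post EF1, all in the stochastic dominance (SD) sense. If we only ask for ex-ante envy-freeness and ex-post SD-EF1, then $n$ allocations suffice for $n$ agents. This bound is optimal, and it improves the bound $n(n-1)+1$ even for additive utilities. In the additive case the small lottery can also be SD-efficient. In contrast, SD-envy-freeness and SD-efficiency together can require $\Omega(m/\log m)$ allocations for three additive agents and $m$ items. Our existence proofs use fixed points and do not give polynomial-time algorithms in general.

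## 1 Introduction

A lottery over allocations of indivisible items can be judged before the draw and after it. Freeman, Shah and Vaish [14] showed that, for additive utilities, one lottery can be envy-free in expectation and EF1 in every outcome. The PS-Lottery algorithm of Aziz [1] obtains such a lottery by decomposing the outcome of the probabilistic serial (PS) rule [4] into at most $(m+n)^2$ allocations, a number that can be reduced to $nm+1$. Its guarantees hold in the SD sense, and it is SD-efficient when ties are handled suitably. We ask how much additivity these guarantees need, and how many allocations.

Consider two agents and items $a,b,b',c$, where $b$ and $b'$ are copies and a second copy is useless. Agent 1 values $a$, a first copy and $c$ at $2,3,1$. Agent 2 values them at $3,2,1$. Run on the values of single items, the PS-Lottery algorithm tosses a coin between $(\{b,b'\},\{a,c\})$ and $(\{b,c\},\{a,b'\})$. Agent 1 expects $3.5$ from her own bundle and $4$ from the other one, so she is envious. She could have counted on getting a copy later, and should have competed for $a$ first. The right eating order for one agent therefore depends on what the others do.

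Beyond additivity, exact ex-ante envy-freeness with ex-post EF1 is known for multi-demand utilities (Hoefer, Schmalhofer and Varricchio [18]) and, by a different method, for matroid rank utilities (Babaioff, Ezra and Feige [3]). For subadditive utilities, Feldman et al. [12] combine EF1 with ex-ante $1/2$-envy-freeness.

The closest recent work is by Panchapakesan and Vaish [20]. They show that an envy-free lottery over at most $n(n-1)+1$ EF1 allocations exists whenever every rescaling of the utilities admits an allocation that is EF1 and *envy-freeable*, meaning that payments can make it envy-free. Such allocations exist for additive utilities [5, 2]. Panchapakesan and Vaish also show that they need not exist for submodular utilities.

We improve on these results in two ways.

First, we extend the fairness and efficiency guarantees of [1] to the monotone members of the class of *order-neutral* submodular utilities of Cousins, Viswanathan and Zick [9], with caps (Theorems 1 and 2). This covers the additive, multi-demand and matroid rank cases at once, and allows them to be mixed in one profile. It also covers separable concave utilities, submodular utilities with two marginal values, and agents who use items to fill weighted posts. For strict additive preferences, our construction gives the PS outcome.

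Second, on the same class, we obtain an ex-ante envy-free lottery over at most $n$ SD-EF1 allocations (Theorem 5). To do so, we prove that the class admits allocations that are SD-EF1 and envy-freeable (Theorem 3), and we sharpen the reduction of [20] from $n(n-1)+1$ allocations to $n$ (Theorem 4). The number $n$ cannot be lowered. Moreover, no bound depending only on $n$ is possible if both SD-envy-freeness and SD-efficiency are kept (Theorem 6).

We do not extend the polynomial running time of [1]. Our only algorithm is for additive utilities and a fixed number of agents (Remark 1).

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $O$ of $m\ge1$ items. Agent $i$ has a monotone utility function $u_i:2^O\to\mathbb R_{\ge0}$ with $u_i(\emptyset)=0$. We write $S+o$ and $S-o$ for adding and removing an item, and $u(o\mid S)=u(S+o)-u(S)$ for a *marginal*. Sets are identified with their indicator vectors, and $q(S)=\sum_{o\in S}q(o)$. An *upper set* of $q\in\mathbb R^O$ is a nonempty set of the form $\{o:q(o)\ge v\}$.

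An *allocation* $A=(A_1,\dots,A_n)$ partitions all of $O$. It is *balanced* if bundle sizes differ by at most one. A *fractional allocation* consists of vectors $y_i\in[0,1]^O$ with $\sum_i y_i(o)=1$ for each $o$. A lottery over allocations *implements* $y$ if $\Pr[o\in A_i]=y_i(o)$ for all $i$ and $o$.

**Utilities.** Let $w$ be monotone and submodular with $w(\emptyset)=0$. Adding the items of a set $S$ one at a time produces $|S|$ marginals. The function $w$ is *order-neutral* [9] if, for every $S$, the multiset of these marginals does not depend on the order.

For $\theta\ge0$, let $r_\theta(S)$ be the number of these marginals that exceed $\theta$. Then $r_\theta(o\mid S)$ is $1$ if $w(o\mid S)>\theta$ and $0$ otherwise. Hence $r_\theta$ is a matroid rank function, as observed in [9].

A utility function $u$ is *capped order-neutral* if
$$u(S)=\max\{w(T):T\subseteq S,\ |T|\le k\}$$
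for such a function $w$ and some $k\in\{1,\dots,m\}$. The choice $k=m$ means that there is no cap. The following functions are order-neutral.

- Monotone submodular functions with at most two marginal values. Here $w(S)$ and $|S|$ determine the multiset.
- Nondecreasing concave functions of a matroid rank, vanishing at zero.
- Sums of order-neutral functions on disjoint sets of items. These include additive utilities and separable concave utilities $\sum_C f_C(|S\cap C|)$, where each agent may have her own partition into classes $C$.
- The maximum total weight of posts that can be filled from $S$, when posts have nonnegative weights and each item can fill one post with which it is compatible.

For the last example, let $\nu_\theta(S)$ be the largest number of posts of weight above $\theta$ that $S$ can fill. The greedy algorithm gives $w=\int_0^\infty\nu_\theta\,d\theta$. The marginal $\nu_\theta(o\mid S)\in\{0,1\}$ is nonincreasing in both $S$ and $\theta$ [22]. So in any order, exactly $\nu_\theta(S)$ marginals exceed $\theta$.

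Capping an additive function gives a multi-demand utility.

**Fairness Properties.** Fix a representation $(w,k)$ for each agent, using $(u_i,m)$ for an additive agent. Put $\rho_\theta=\min\{k,r_\theta\}$. Then
$$u(S)=\int_0^\infty\rho_\theta(S)\,d\theta. \tag{1}$$
Indeed, $r_\theta(T)\le\rho_\theta(S)$ whenever $T\subseteq S$ and $|T|\le k$. Equality holds for all $\theta$ when $T$ consists of the first $\min\{k,|S|\}$ items of a greedy ordering of $S$.

The agent's *counting functions* are $S\mapsto|S|$ and the functions $\rho_\theta$ for $\theta\ge0$. For an additive agent they count the items in her upper contour sets, so the SD notions below are then the usual ones.

A lottery is *ex-ante envy-free* (EF) if $\mathbb E\,u_i(A_i)\ge\mathbb E\,u_i(A_j)$ for all $i,j$. It is *ex-ante SD-EF* if this holds with $u_i$ replaced by each counting function of $i$.

An allocation is *EF1* if, for all $i,j$ with $A_j\neq\emptyset$, some $o\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j-o)$. It is *SD-EF1* if $o$ can be chosen so that $\rho(A_i)\ge\rho(A_j-o)$ for every counting function $\rho$ of $i$. By (1), each SD notion implies its cardinal version. A lottery has a property *ex-post* if every allocation in its support has it.

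**Constants.** Let $B>0$ bound all marginals of all the $u_i$. Choose $\Delta>0$ so that, for each agent, distinct numbers among $0$ and the marginals of her function $w$ differ by at least $\Delta$. Put $\gamma=\Delta/(m+1)$.

**Demand Sets.** For $q\in\mathbb R^O$, let $D_u(q)$ be the family of sets maximizing $u(S)-q(S)$. Besides the theorems of Kakutani and Carathéodory, we use two standard facts about generalized polymatroids (g-polymatroids).

**(F1)** Suppose that $w$ is monotone and submodular, and that for all $S$ and all distinct $a,b,c\notin S$,
$$w(S+a+b)+w(S+c)\le\max\{w(S+a+c)+w(S+b),\ w(S+b+c)+w(S+a)\}.$$
Then $w$ satisfies gross substitutes [21] and is M$^\natural$-concave [15]. Consequently, for every $q$, the polytope $\operatorname{conv}D_w(q)$ is an integral g-polymatroid, and $j\mapsto\max_{|T|=j}(w(T)-q(T))$ is concave [19].

**(F2)** Integral g-polymatroids are closed under coordinate projections, products and Minkowski sums. They are also closed under nonempty intersection with an integral box, or with integer lower and upper bounds on the sum of all coordinates. Their edges are parallel to vectors $e_a$ or $e_a-e_b$. The intersection of two of them is an integral polyhedron [13, 19].

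## 3 The Deadline Lottery

We give each agent a personal price vector $q_i$, which acts as an additive stand-in for her utility. If she always receives a set in $D_{u_i}(q_i)$, then fairness with respect to $q_i$ carries over to $u_i$. We first develop this transfer and a matching rounding lemma. We then choose the prices together with an eating outcome.

### Building blocks

**Lemma 1.** *Let $w$ be order-neutral.*

1. *For distinct $a,b\notin S$, if $w(a\mid S+b)<w(a\mid S)$, then $w(a\mid S)=w(b\mid S)$.*
2. *For every $q$, the polytope $\operatorname{conv}D_w(q)$ is a product of integral g-polymatroids, one for each level set of $q$.*

*Proof.* The multisets $\{w(a\mid S),w(b\mid S+a)\}$ and $\{w(b\mid S),w(a\mid S+b)\}$ are equal. This gives part 1.

For part 2, we first verify the hypothesis of (F1). Let $I_{ab}=w(a\mid S)-w(a\mid S+b)\ge0$, which is symmetric in $a$ and $b$. We must show that $I_{ab}\ge\min\{I_{ac},I_{bc}\}$.

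Suppose not. Then $I_{ac},I_{bc}>0$, so by part 1 the three items have the same marginal $v$ at $S$. At $S+a$, items $b$ and $c$ have the different marginals $v-I_{ab}$ and $v-I_{ac}$. Part 1 therefore gives $w(b\mid S+a+c)=v-I_{ab}$. This exceeds $w(b\mid S+c)=v-I_{bc}$, contrary to submodularity. Hence $P=\operatorname{conv}D_w(q)$ is an integral g-polymatroid.

Suppose that an edge of $P$ joins $S+a$ and $S+b$, where $q(a)\ne q(b)$. Both sets are demanded, so $w(a\mid S)\neq w(b\mid S)$. By part 1,
$$w(S)+w(S+a+b)=w(S+a)+w(S+b).$$
Thus $S$ and $S+a+b$ are demanded too. Their midpoint is the midpoint of the supposed edge, a contradiction. So every edge direction is supported on one level set of $q$.

Now split any linear objective into its parts on the level sets. At a maximizing vertex no edge improves the objective, so no edge improves any of the parts. That vertex therefore maximizes every part. It follows that $P$ has the same support function as the product of its projections, and so equals that product. ∎

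In the next two lemmas, $u$ is capped order-neutral with representation $(w,k)$, the vector $q$ is nonnegative, and $Z=\{o:q(o)=0\}$. We write $q+\tau$ for $q$ with $\tau$ added to every coordinate.

**Lemma 2.** *Let $\mathcal T$ be the family of maximizers of $w(T)-q(T)$ subject to $|T|\le k$. Then $S\in D_u(q)$ if and only if $S\setminus Z\subseteq T\subseteq S$ for some $T\in\mathcal T$. Moreover, there is $\tau\ge0$ such that $\mathcal T$ consists of the members of $D_w(q+\tau)$ of size at most $k$ if $\tau=0$, and of size exactly $k$ if $\tau>0$.*

*Proof.* The number $u(S)-q(S)$ is the maximum of $w(T)-q(T)-q(S\setminus T)$ over $T\subseteq S$ with $|T|\le k$. Since $q\ge0$, the first claim follows.

If $D_w(q)$ contains a set of size at most $k$, take $\tau=0$. Otherwise the concave function $h(j)=\max_{|T|=j}(w(T)-q(T))$ is strictly increasing on $\{0,\dots,k+1\}$. Take $\tau=h(k+1)-h(k)$. All members of $\mathcal T$ have size $k$, and $j=k$ maximizes $h(j)-\tau j$. ∎

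Call a set $Q\subseteq O$ *separated* for $q$ if $q(a)>q(b)+\gamma$ for all $a\in Q$ and $b\notin Q$.

**Lemma 3 (transfer).** *Take $\tau$ from Lemma 2. Put $Q_\theta=\emptyset$ for $0\le\theta<\tau$, and $Q_\theta=\{o:q(o)>\theta-\tau\}$ for $\theta\ge\tau$. The inequality*
$$\rho(X)-\rho(S)\le|X\cap Q|-|S\cap Q|\qquad\text{for all }S\in D_u(q),\ X\subseteq O \tag{2}$$
*holds for each pair $(\rho,Q)=(\rho_\theta,Q_\theta)$. Moreover, every counting function $\rho$ satisfies (2) with some set $Q$ that is separated for $q$.*

*Proof.* Fix $S\in D_u(q)$, take $T$ from Lemma 2, and put $p=q+\tau$. Since $T\in D_w(p)$, we have $w(a\mid T-a)\ge p(a)$ for $a\in T$, and $w(o\mid T)\le p(o)$ for $o\notin T$.

If $\theta<\tau$, then $|T|=k$ and all marginals of $T$ exceed $\theta$. Thus $\rho_\theta(S)=k$, and (2) holds.

Now let $\theta\ge\tau$. Write $Q=Q_\theta=\{o:p(o)>\theta\}$ and work in the matroid with rank function $r=r_\theta$. No $a\in T\cap Q$ is spanned by $T-a$. So if $I$ is a basis of $T\setminus Q$, then $J=I\cup(T\cap Q)$ is a basis of $T$. Also, $T$ spans every item outside $Q$.

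We claim that $I$ spans every item $o\notin Q$. Otherwise $o\notin T$, and the circuit in $J+o$ contains some $a\in T\cap Q$. The set $J-a$ spans $T-a$ but does not span $o$. Hence
$$w(o\mid T-a)>\theta\ge w(o\mid T).$$
Lemma 1(1) gives $w(T-a+o)=w(T)$. Since $p(o)<p(a)$, this contradicts $T\in D_w(p)$.

By the claim,
$$\rho_\theta(X)\le r(X)\le|I|+|X\cap Q|=r(T)-|T\cap Q|+|X\cap Q|.$$
Here $r(T)\le\rho_\theta(S)$. Also $T\cap Q=S\cap Q$, because $Q\cap Z=\emptyset$. This proves (2).

For the last statement, use $Q=O$ for the size function. Every other counting function equals $\rho_\theta$ throughout an interval of values $\theta$ of length at least $\Delta$. The $m$ intervals $[q(o)+\tau,\ q(o)+\tau+\gamma)$ have total length less than $\Delta$. Choose $\theta$ outside all of them. Then $Q_\theta$ is separated. ∎

For additive agents, the next lemma is the rounding of Budish et al. [6]. We show that it can be carried out within the demand sets.

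**Lemma 4 (rounding).** *Let all utilities be capped order-neutral. Suppose that $q_i\ge0$, and that $y$ is a fractional allocation with $y_i\in\operatorname{conv}D_{u_i}(q_i)$ for all $i$. Then $y$ is implemented by a lottery over at most $(n-1)m+1$ allocations, each of which satisfies*
$$A_i\in D_{u_i}(q_i)\quad\text{and}\quad\lfloor y_i(U)\rfloor\le|A_i\cap U|\le\lceil y_i(U)\rceil \tag{3}$$
*for every agent $i$ and every upper set $U$ of $q_i$.*

*Proof.* Fix $i$, with $Z$, $\mathcal T$ and $\tau$ as in Lemma 2. Let $U_1\subset\dots\subset U_\ell=O$ be the upper sets of $q_i$, and let $U_0=\emptyset$. Write $y_i=x+z$ with $x\in\operatorname{conv}\mathcal T$ and $z\in[0,1]^Z$. For $s<\ell$, the set $U_s$ avoids $Z$, so $x(U_s)=y_i(U_s)$.

By Lemma 1, $\operatorname{conv}D_w(q_i+\tau)=P_1\times\dots\times P_\ell$, where $P_s$ has coordinates $U_s\setminus U_{s-1}$. Starting from the zero-dimensional polytope $K_0$, obtain $K_s$ from $K_{s-1}\times P_s$ by bounding the sum of all coordinates:

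- for $s<\ell$, between $\lfloor y_i(U_s)\rfloor$ and $\lceil y_i(U_s)\rceil$;
- for $s=\ell$, by the size condition in Lemma 2.

Each $K_s$ contains the restriction of $x$ to $U_s$, and is an integral g-polymatroid by (F2). The vertices of $K_\ell$ therefore belong to $\mathcal T$.

Let $Y_i$ consist of the points of $(K_\ell+[0,1]^Z)\cap[0,1]^O$ whose coordinate sum lies between $\lfloor y_i(O)\rfloor$ and $\lceil y_i(O)\rceil$. This is an integral g-polymatroid containing $y_i$.

Consider an integer point $S$ of $Y_i$. Some $x'\in K_\ell$ is coordinatewise at most $S$ and agrees with $S$ outside $Z$. Any $T\in\mathcal T$ appearing in a convex decomposition of $x'$ then satisfies $S\setminus Z\subseteq T\subseteq S$. So $S$ is demanded. It also meets the bounds in (3), since $|S\cap U_s|=x'(U_s)$ for $s<\ell$.

The fractional allocations form the base polytope of a partition matroid. By (F2), its intersection with $\prod_iY_i$ is an integral polytope. This polytope contains $y$ and has dimension at most $(n-1)m$. Carathéodory's theorem completes the proof. ∎

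To find suitable prices, let $V_i(q)=\max_S(u_i(S)-q(S))$. For $z\in\mathbb R^O$, let $\Pi_i(z)$ be the set of minimizers of $V_i(q)+q\cdot z$ over $q\in[0,B]^O$. For an additive agent, we instead let $\Pi_i(z)$ contain only her vector of item values. In both cases, $\Pi_i$ has nonempty convex values and a closed graph.

**Lemma 5.** *If $z\in[0,1]^O$ and $q\in\Pi_i(z)$, then $z\in\operatorname{conv}D_{u_i}(q)$.*

*Proof.* An additive agent demands every set at her own item values, so consider any other agent. Raising a negative price to $0$ lowers $V_i$ by the size of the change and raises $q\cdot z$ by at most as much. Lowering a price above $B$ to $B$ leaves $V_i$ unchanged and does not raise $q\cdot z$. Thus $q$ is a minimizer over all of $\mathbb R^O$. It follows that $-z\in\partial V_i(q)=-\operatorname{conv}D_{u_i}(q)$. ∎

### The construction

It is known that PS can be described through the times at which items run out (see, e.g., [7]). We treat these times as deadlines that clear a market.

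For $d\in[0,m/n]^O$, let
$$E(d)=\{z\in\mathbb R_{\ge0}^O:\ z(X)\le\max_{o\in X}d(o)\text{ for all nonempty }X\subseteq O\}.$$
These are the vectors that can be eaten at unit speed if each item $o$ is unavailable after time $d(o)$. The set $E(d)$ is a polymatroid. It is the convex hull of its greedy vectors, so it varies continuously with $d$.

Put $\eta=\gamma n/m$. Consider the following conditions on $d\in[0,m/n]^O$, $y_i\in[0,m/n]^O$ and $q_i\in[0,B]^O$.

- **(a)** $y_i$ maximizes $g_i\cdot z$ over $z\in E(d)$, where $g_i(o)=1+q_i(o)+\eta\,d(o)$.
- **(b)** $d$ maximizes $\sum_o d'(o)\bigl(1-\sum_i y_i(o)\bigr)$ over $d'\in[0,m/n]^O$.
- **(c)** $q_i\in\Pi_i(y_i)$.

Each condition defines a correspondence with nonempty convex values and a closed graph. By Kakutani's theorem, the conditions have a common solution. A *deadline lottery* is obtained by applying Lemma 4 to such a solution.

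**Theorem 1.** *For capped order-neutral utilities, a deadline lottery exists. It uses at most $(n-1)m+1$ allocations, is ex-ante SD-EF, and is ex-post balanced and SD-EF1. If all agents are additive with strict preferences over items, it implements the PS outcome.*

*Proof.* A greedy vector for $g_i$ makes the constraints of all upper sets of $g_i$ tight at once. Since $g_i$ is positive, $g_i\cdot z$ is a combination of the numbers $z(U)$, over these upper sets $U$, with positive coefficients. So (a) implies
$$y_i(U)=\max_{o\in U}d(o)\qquad\text{for every upper set }U\text{ of }g_i. \tag{4}$$

*Feasibility.* If $\sum_i y_i(o)>1$, then $d(o)=0$ by (b), and nobody eats $o$. So no item is overdemanded. If $\sum_i y_i(o)<1$, then $d(o)=m/n$, and (4) gives $y_i(O)=m/n$ for every $i$. Total consumption is then $m$, which forces another item to be overdemanded.

Hence $y$ is a fractional allocation. By (4), all the numbers $y_i(O)$ are equal, so they equal $m/n$. By Lemma 5 we may apply Lemma 4, and the resulting allocations are balanced.

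*Ex-ante fairness.* Let $\rho$ be a counting function of $i$, and take a separated set $Q$ from Lemma 3. Since $0\le\eta\,d(o)\le\gamma$, the set $Q$ is empty or an upper set of $g_i$. By (2), (4) and $y_j\in E(d)$,
$$\mathbb E[\rho(A_j)-\rho(A_i)]\le y_j(Q)-y_i(Q)\le0.$$

*Prices and deadlines.* Suppose that $y_i(o)>0$, and let $W=\{e:g_i(e)>g_i(o)\}$. If $W$ is nonempty, then $\max_W d=y_i(W)<y_i(W+o)\le\max_{W+o}d$. Therefore
$$d(e)\le y_i(W)<d(o)\qquad\text{for all }e\in W. \tag{5}$$
In particular, $d(e)\ge d(o)$ implies $g_i(e)\le g_i(o)$. This in turn gives $q_i(e)\le q_i(o)$, strictly if $d(e)>d(o)$. Equivalently, whenever $y_i(o)>0$,
$$q_i(e)\ge q_i(o)\ \Rightarrow\ d(e)\le d(o),\qquad q_i(e)>q_i(o)\ \Rightarrow\ d(e)<d(o). \tag{6}$$

*Ex-post fairness.* Fix $A$ in the support. List each $A_i$ as $a_{i,1},a_{i,2},\dots$ in nonincreasing order of $q_i$. All these items have positive $y_i$-value. Suppose that $o'=a_{j,t+1}$ exists, where $t\ge1$. By balancedness, $o=a_{i,t}$ exists too. We claim that $g_i(o)\ge g_i(o')$.

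Let $U=\{e:q_j(e)\ge q_j(o')\}$. Since $|A_j\cap U|\ge t+1$, (3) gives $y_j(U)>t$. By (6), $\max_U d=d(o')$. Hence $d(o')>t$.

Suppose that $g_i(o')>g_i(o)$. With $W$ defined for $i$ and $o$ as above, (5) gives $y_i(W)\ge d(o')>t$. Every $e\in W$ has $d(e)<d(o)$. If also $y_i(e)>0$, then (6), with the roles of $e$ and $o$ exchanged, gives $q_i(e)>q_i(o)$. So
$$y_i(\{e:q_i(e)>q_i(o)\})>t.$$
By (3), $A_i$ contains at least $t$ items priced strictly above its $t$-th item. This is impossible, and the claim follows.

The claim gives $|A_i\cap Q|\ge|(A_j-a_{j,1})\cap Q|$ for every upper set $Q$ of $g_i$ and every nonempty $A_j$. Applying (2) with separated sets shows that $A$ is SD-EF1.

*The additive case.* Here $q_i$ is the vector of item values. If preferences are strict, then $g_i$ induces the same order, because $\gamma<\Delta$. By (4), $y_i$ is what agent $i$ gets if, at each time $s<m/n$, she eats her best item with deadline above $s$. Anyone who starts on $o$ continues until time $d(o)$, and exactly one unit of $o$ is eaten. So $o$ runs out exactly at time $d(o)$, and the process is PS. ∎

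**Example 1.** In the instance from the introduction, list the items as $(a,b,b',c)$. Conditions (a)–(c) hold for
$$q_1=(2,\tfrac32,\tfrac32,1),\qquad q_2=(3,\tfrac32,\tfrac32,1),\qquad d=(\tfrac12,\tfrac32,\tfrac32,2),$$
with all entries of $y$ equal to $\tfrac12$. Agent 1 now eats $a$ first. The demanded sets are those with exactly one of $b$ and $b'$. So each agent always receives one copy, and a fair coin decides who gets $a$ and who gets $c$.

## 4 Adding Efficiency

**Efficiency Properties.** A lottery is *ex-ante SD-efficient* if no other lottery weakly increases $\mathbb E\,\rho(A_i)$ for every agent $i$ and each of her counting functions $\rho$, with at least one strict increase. Such a lottery is also ex-post SD-efficient, since an improvement of one outcome would improve the whole lottery.

The term $\eta\,d(o)$ in (a) breaks ties in favour of items that last longer. This is enough for efficiency, even when agents have indifferences.

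**Theorem 2.** *For capped order-neutral utilities, every deadline lottery is ex-ante and ex-post SD-efficient.*

*Proof.* Suppose that a dominating lottery implements $y'$. Size is a counting function and the total size is fixed, so $y_i'(O)=y_i(O)$ for all $i$. Every upper set of $q_i$ other than $O$ is one of the sets $Q_\theta$ in Lemma 3. Taking expectations in (2) therefore gives $y_i'(U)\ge y_i(U)$ for every upper set $U$ of $q_i$. For some agent, one of these inequalities is strict.

Fix $i$. Let $U_1\subset\dots\subset U_\ell=O$ be the upper sets of $q_i$, let $U_0=\emptyset$, and put $d_s=\max_{U_s}d$. An item $o\in U_s\setminus U_{s-1}$ has $d(o)\le d_s$. By (6), equality holds if $y_i(o)>0$. Summation by parts gives
$$d\cdot y_i'-d\cdot y_i\le-\sum_{s<\ell}(d_{s+1}-d_s)\bigl(y_i'(U_s)-y_i(U_s)\bigr)\le0.$$

For an agent with a strict inequality, take the largest $s$ with $y_i'(U_s)>y_i(U_s)$. Then $s<\ell$ and $y_i(U_{s+1}\setminus U_s)>0$. By (6), $d_{s+1}>d_s$, so $d\cdot y_i'<d\cdot y_i$.

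Summing over the agents gives a contradiction, because $\sum_i d\cdot y_i'=\sum_o d(o)=\sum_i d\cdot y_i$. ∎

## 5 Lotteries over $n$ Allocations

An allocation is *envy-freeable* if
$$\sum_i u_i(A_{\pi(i)})\le\sum_i u_i(A_i)$$
for every permutation $\pi$ of $N$. Equivalently, payments can remove all envy [16]. For $\lambda\in\mathbb R^n_{>0}$, an allocation is *$\lambda$-envy-freeable* if it is envy-freeable for the utilities $\lambda_i u_i$.

### Envy-freeable allocations

We replace the successive maximum-weight matchings of Brustle et al. [5] by one assignment problem, which we can combine with personal prices.

Let $c=\lceil m/n\rceil$. A *schedule* $\sigma$ puts the items into distinct slots $(i,t)\in N\times\{1,\dots,c\}$ and fills all slots with $t<c$. It induces a balanced allocation. For vectors $q_i\ge0$ and $0<\varepsilon<1$, its *score* is
$$\sum_{i,t}\varepsilon^t q_i(\sigma(i,t)),$$
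where an empty slot has value $0$. Fractional schedules are defined by the same constraints. They form an integral bipartite matching polytope.

**Lemma 6.** *Suppose that all prices lie in $[0,B']$, and let a schedule $\sigma$ of maximum score induce $A$. Then:*

1. *$\sum_i q_i(A_{\pi(i)})\le\sum_i q_i(A_i)$ for every permutation $\pi$.*
2. *$q_i(\sigma(j,t+1))\le q_i(\sigma(i,t))+\varepsilon B'$ for all $i,j$ and all $t<c$.*

*Proof.* Permuting the contents of the slots with a given index $t$ cannot increase the score. Divide this inequality by $\varepsilon^t$ and sum over $t$ to get part 1.

Part 2 is trivial if slot $(j,t+1)$ is empty. Otherwise swap $o=\sigma(i,t)$ and $o'=\sigma(j,t+1)$. Optimality gives $q_i(o')-q_i(o)\le\varepsilon(q_j(o')-q_j(o))\le\varepsilon B'$. ∎

Let $G$ be the continuous function on $[0,c]$ with $G(0)=0$ and slope $\varepsilon^t$ on $[t-1,t]$. For a fractional allocation $y$ with $c-1\le y_i(O)\le c$ for all $i$, put
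$$F(y)=\sum_i\int_0^\infty G\bigl(y_i(\{o:q_i(o)>\theta\})\bigr)\,d\theta.$$

This is the largest score of a fractional schedule that induces $y$. To see this, note that a mass $v$ spread over one agent's slots has total slot weight at most $G(v)$. Filling her slots in nonincreasing order of $q_i$ attains this bound for all upper sets at once. If $y$ is integral, this filling is an integral schedule.

**Theorem 3.** *For capped order-neutral utilities, there is an allocation that is balanced, SD-EF1 and envy-freeable.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\varepsilon B\le\gamma$. By Kakutani's theorem, there are prices $q$ and a fractional schedule, inducing some $y$, such that the schedule has maximum score for $q$ and $q_i\in\Pi_i(y_i)$ for all $i$. Round $y$ by Lemmas 5 and 4.

Every resulting bundle has size $c-1$ or $c$. The function $G$ is affine between consecutive integers, so (3) gives $\mathbb E\,F(A)=F(y)$. Hence some allocation $A$ in the support is induced by a schedule $\sigma$ of maximum score.

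Since $A_i$ is demanded, $u_i(A_j)-u_i(A_i)\le q_i(A_j)-q_i(A_i)$ for all $j$. Lemma 6(1) now shows that $A$ is envy-freeable.

Let $Q$ be separated for $q_i$. By Lemma 6(2), $\sigma(j,t+1)\in Q$ implies $\sigma(i,t)\in Q$. So $|A_i\cap Q|\ge|(A_j-\sigma(j,1))\cap Q|$ whenever $A_j$ is nonempty. By Lemma 3, $A$ is SD-EF1. ∎

### Selecting $n$ allocations

Fixed points over welfare weights go back to Negishi [10], and Cole and Tao [8] use them to obtain envy-free lotteries. We choose the weights so that all agents have the same expected subsidy, using the longest-path subsidies of Halpern and Shah [16]. This imposes only $n-1$ equations on the lottery, in place of $n(n-1)$ envy constraints.

**Theorem 4.** *Let the utilities be arbitrary real-valued set functions. Suppose that relatively closed sets $C_A$, indexed by the allocations, cover $\mathbb R^n_{>0}$, and that $A$ is $\lambda$-envy-freeable whenever $\lambda\in C_A$. Then there are $\lambda\in\mathbb R^n_{>0}$ and an ex-ante EF lottery over at most $n$ allocations $A$, each with $\lambda\in C_A$.*

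*Proof.* Take $\delta>0$ smaller than every positive number of the form $u_i(A_j)-u_i(A_i)$. For $i\ne j$, put
$$a_{ij}(A)=u_i(A_j)-u_i(A_i)-\delta.$$
These finitely many numbers are nonzero. Let $\mu$ and $\Gamma$ be their smallest and largest absolute values. Put $M=n\Gamma/\mu$ and $R=M^{n-1}$.

For $\lambda\in C_A$, give arc $(i,j)$ of the complete digraph on $N$ the weight $\lambda_i a_{ij}(A)$. By envy-freeability, no cycle has positive weight. Let $s_i=s_i(A,\lambda)$ be the largest weight of a simple path starting at $i$, allowing the trivial path. Then $s_i$ is nonnegative and continuous in $\lambda$, and
$$s_i\ge\lambda_i a_{ij}(A)+s_j\qquad(i\neq j). \tag{7}$$

*Claim.* Suppose that $N$ is partitioned into nonempty sets $H$ and $L$ with $\min_H\lambda\ge M\max_L\lambda$. Then $\sum_{h\in H}s_h\le|H|\,s_l$ for every $l\in L$.

To prove the claim, let $\beta=\Gamma\max_L\lambda$. Arcs with tail in $L$ have absolute weight at most $\beta$. Arcs with tail in $H$ have absolute weight at least $n\beta$.

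If all arcs with tail in $H$ are negative, then every nontrivial simple path starting in $H$ has negative weight. So $s_h=0$ for all $h\in H$, and the claim holds.

Otherwise some arc $(h,j)$ with $h\in H$ is positive, and (7) gives $s_j\le s_h-n\beta$. By (7), we also have $s_i\le s_l+\beta$ for all $i\in N$ and $l\in L$. Hence $j\in H$ and $s_j\le s_l+\beta-n\beta$. Summing over $H$ gives
$$\sum_{i\in H}s_i\le|H|(s_l+\beta)-n\beta\le|H|\,s_l.$$
This proves the claim.

Write $\bar z$ for the average coordinate of a vector $z$. Apply Kakutani's theorem on $[1,R]^n\times[0,nR\Gamma]^n$ to obtain $(\lambda,z)$ with
$$\lambda\in\arg\max_{\lambda'\in[1,R]^n}\sum_i\lambda_i'(z_i-\bar z),\qquad z\in\operatorname{conv}\{s(A,\lambda):\lambda\in C_A\}.$$
The second correspondence has a closed graph because the finitely many sets $C_A$ are closed and $s$ is continuous.

Suppose that $z$ is not constant. Agents with $z_i>\bar z$ have $\lambda_i=R$, agents with $z_i<\bar z$ have $\lambda_i=1$, and both kinds exist. In the sorted list of weights, some consecutive ratio is therefore at least $M$. Split $N$ there into $H$ and $L$. Every $h\in H$ has $z_h\ge\bar z$, while some $l\in L$ has $z_l<\bar z$. This contradicts the claim, whose inequality is preserved by convex combinations.

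So $z$ is constant. Project the vectors $s(A,\lambda)$ along the all-ones direction onto a space of dimension $n-1$. The origin lies in the convex hull of their images. By Carathéodory's theorem, there is a lottery over at most $n$ allocations with $\lambda\in C_A$ under which all the numbers $\mathbb E\,s_i$ are equal. Taking expectations in (7) gives
$$\mathbb E[u_i(A_j)-u_i(A_i)]\le\delta\qquad\text{for all }i,j.$$

Finally, let $\delta\to0$ along a sequence on which the support is constant and the probabilities converge. The limit lottery is ex-ante EF. Its support is contained in that constant support, so the vector $\lambda$ from any term of the sequence has the required property. ∎

**Theorem 5.** *For capped order-neutral utilities, there is an ex-ante EF lottery over at most $n$ balanced SD-EF1 allocations. If all utilities are additive, the lottery can also be chosen to be ex-ante and ex-post SD-efficient.*

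*Proof.* If $A$ is balanced and SD-EF1, let $C_A$ be the set of $\lambda$ for which $A$ is $\lambda$-envy-freeable. Otherwise let $C_A=\emptyset$. Positive scaling preserves the class of utilities and each agent's family of counting functions. By Theorem 3, these closed sets cover $\mathbb R^n_{>0}$. Theorem 4 gives the first statement.

For additive utilities we use a different cover. Given $\lambda$, put
$$q_i(o)=\lambda_i u_i(\{o\}),\qquad\varepsilon=\min\Bigl\{\frac12,\ \frac{\Delta\min_i\lambda_i}{2B\max_i\lambda_i}\Bigr\}.$$
Let $C_A$ be the set of $\lambda$ for which $A$ is induced by a schedule of maximum score. Scores are continuous in $\lambda$, so these sets form a closed cover.

If $\lambda\in C_A$, then $A$ is $\lambda$-envy-freeable by Lemma 6(1). By Lemma 6(2) with $B'=B\max_i\lambda_i$, agent $i$ values $\sigma(j,t+1)$ at most $\Delta/2$ above $\sigma(i,t)$. By the choice of $\Delta$, she weakly prefers $\sigma(i,t)$. Hence $A$ is SD-EF1.

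Theorem 4 gives an ex-ante EF lottery over at most $n$ allocations that are all optimal for the same $\lambda$. If it implements $y$, then $F(y)$ is the maximum score.

Suppose that a dominating lottery implements $y'$. Then $y_i'(O)=y_i(O)$ for all $i$. Every argument of $G$ in the definition of $F$ weakly increases, and for some agent it strictly increases on an interval of values $\theta$. Since $G$ is strictly increasing, $F(y')>F(y)$. This is a contradiction. ∎

**Remark 1 (computation).** For rational additive utilities and fixed $n$, an ex-ante EF lottery over at most $n$ EF1 allocations can be found in polynomial time.

Pad the instance to $cn$ items with worthless items. For weights $\lambda$, repeatedly give each agent one item by the lexicographically first maximum-weight matching on the remaining items. The result is EF1 and $\lambda$-envy-freeable [5]. It depends only on the signs of at most $(cn)^{2n}$ linear forms in $\lambda$, one for each pair of matchings. For fixed $n$, the faces of this hyperplane arrangement, and hence all possible results, can be listed in polynomial time [11]. By Theorem 4, some set of at most $n$ of the results supports an EF lottery. Each such set can be tested by linear programming. We do not claim SD-efficiency for this algorithm.

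**Remark 2 (goods and chores).** For additive utilities with arbitrary signs, EF1 permits removing one item from either of the two bundles. Aziz et al. [2] prove that an EF1 and envy-freeable allocation always exists in that setting. Theorem 4 therefore gives an ex-ante EF lottery over at most $n$ EF1 allocations there too.

## 6 Impossibility Results

We now show that the size in Theorem 5 is optimal. We also show that its second statement fails if EF is strengthened to SD-EF, even without any ex-post fairness requirement.

**Theorem 6.**

1. *For all $n$ and $m$, there is an additive instance in which every ex-ante EF lottery uses at least $n$ allocations.*
2. *For every $m\ge2$, there is an additive instance with three agents and strict preferences in which every ex-ante SD-EF and ex-ante SD-efficient lottery uses $\Omega(m/\log m)$ allocations. In particular, so does every implementation of the PS outcome of this instance.*

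*Proof.* For part 1, let all agents value one common item and nothing else. Envy-freeness requires each agent to receive that item with probability $1/n$.

For part 2, let agent 3 rank the items as $o_1\succ o_2\succ\dots\succ o_m$. Obtain the ranking of agent 1 from this one by swapping $o_t$ and $o_{t+1}$ for every even $t<m$. Obtain the ranking of agent 2 by doing so for every odd $t<m$. Let an SD-EF and SD-efficient lottery implement $y$, and put $x_t=y_3(o_t)$.

Fix $t<m$, and let $b\in\{1,2\}$ be the agent who swaps $o_t$ and $o_{t+1}$. The sets $\{o_1,\dots,o_{t-1}\}$ and $\{o_1,\dots,o_{t+1}\}$ are initial segments of the rankings of both $b$ and $3$. Applying SD-EF in both directions gives
$$y_b(o_t)+y_b(o_{t+1})=x_t+x_{t+1}. \tag{8}$$
The two sides sum to at most $2$, so each is at most $1$.

If $y_b(o_t)>0$, it follows that another agent holds some of $o_{t+1}$. That agent prefers $o_t$, so a small trade improves both agents. Hence $y_b(o_t)=0$.

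In particular, $y_2(o_1)=0$. Agents 1 and 3 both rank $o_1$ first, so $2x_1=1$. For $t\le m-2$, the agent in $\{1,2\}$ other than $b$ holds none of $o_{t+1}$. Thus $y_b(o_{t+1})=1-x_{t+1}$, and (8) becomes
$$x_t+2x_{t+1}=1.$$
By induction, $x_t$ has denominator $2^t$ in lowest terms for all $t\le m-1$.

Suppose that the lottery uses $K$ allocations. Each $x_t$ is the sum of a fixed subset of the $K$ probabilities. So the equations $2x_1=1$ and $x_t+2x_{t+1}=1$ form a consistent linear system in $K$ unknowns, with coefficients in $\{0,1,2,3\}$.

By Cramer's rule and Hadamard's inequality, the system has a rational solution with a common denominator of at most $(3\sqrt K)^K$. Every solution, nonnegative or not, gives the same value of $x_{m-1}$. Therefore $2^{m-1}\le(3\sqrt K)^K$, and $K=\Omega(m/\log m)$. ∎

## 7 Conclusion

The fairness and efficiency guarantees of the PS-Lottery algorithm can be achieved for all capped order-neutral utilities. On the same class, ex-ante envy-freeness and ex-post SD-EF1 need only $n$ allocations, which is optimal. For three agents, Theorems 1, 2 and 6 place the worst-case size of a lottery with all the SD guarantees between $\Omega(m/\log m)$ and $2m+1$.

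Two questions remain. The first is whether ex-ante EF and ex-post EF1 are compatible for all gross substitutes utilities. Our rounding uses the product structure in Lemma 1, which gross substitutes alone do not provide, and Theorem 3 is false for general submodular utilities [20].

The second is computational. We do not know how to find deadline lotteries in polynomial time. Nor do we know how to find the lotteries of Theorem 5 in polynomial time when $n$ is part of the input. For additive utilities with $m=n$, our SD-efficient construction gives an envy-free lottery that is Pareto optimal among lotteries over matchings, and finding such a lottery is PPAD-hard [17]. A polynomial-time algorithm would therefore probably need a different construction.
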